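\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3.2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}

\title[From local to global controllability]
{A short proof that local controllability\\ implies controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a smooth control system on a connected finite-dimensional manifold,
with piecewise constant or bounded measurable controls. If every state is
interior to its own attainable set, then every state can be reached from every
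other one. This theorem follows from work of Grasse and was reproved by
Boscain, Cannarsa, Franceschi, and Sigalotti. We give a shorter proof.
Comparing the dimensions of two vector spaces shows that the system is tangent
to the complement of each attainable set. Gronwall's inequality and
connectedness then force this complement to be empty.
\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} controllability, local controllability,
invariant sets}

\section{Introduction}

Consider a control system
\begin{equation}\label{eq:C}\tag{C}
  \dot x=F(x,u(t)),
\end{equation}
whose state evolves on a connected smooth manifold $M$ of finite dimension $n$.
The control takes values in a set $U\subset\R^m$, and $F:M\times U\to TM$ is
smooth. The class $\U$ of admissible controls consists either of all piecewise
constant functions $u:[0,T]\to U$, $T\ge0$, or of all bounded measurable ones.
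As usual, \emph{bounded} means that $u(t)$ lies in a compact subset of $U$ for
almost every $t$. We write $\phi(t,x,u)$ for the position at time $t$ of the
trajectory that starts at $x$ and is driven by $u$. The \emph{attainable set}
from $x$ is
\[
  \A_x=\{\phi(T,x,u)\mid T\ge0,\ u\in\U,\ \phi(T,x,u)\text{ exists}\}.
\]
System \eqref{eq:C} is \emph{locally controllable} if $x\in\Int\A_x$ for all
$x\in M$, and \emph{controllable} if $\A_x=M$ for all $x\in M$.

Local controllability puts no bound on the time needed to reach a nearby state,
nor on how far the trajectory travels on the way. Its definition also says
nothing about coming back. Nevertheless, the following is known for both
classes of controls \cite{Gra85,Gra95,BCFS23}.

\begin{theorem}\label{thm:main}
Every locally controllable system of the form \eqref{eq:C} is controllable.
\end{theorem}

The aim of this note is to give a short proof of Theorem~\ref{thm:main}, using
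only linear algebra and basic properties of ordinary differential equations.

\subsection*{Key steps of the proof of Theorem~\ref{thm:main}}
We study the set of states that \emph{cannot} be reached from a given one. Such
a set $K$ is \emph{backward invariant}, meaning that
\[
  \A_x\cap K\neq\emptyset\quad\Longrightarrow\quad x\in K .
\]
No regularity of $K$ is available, but a tangent space can be attached to any
subset $K\subset M$ at any point $p\in K$ by setting
\[
  T_pK=\spa\{\dot c(0)\mid \delta>0,\ c\in C^1((-\delta,\delta),M),\
  c(0)=p,\ c\text{ has values in }K\}.
\]
This is a linear subspace of $T_pM$. The first step is to show that it contains
all admissible velocities.

\begin{lemma}\label{lem:tangent}
Let \eqref{eq:C} be locally controllable and let $K\subset M$ be backward
invariant. Then
\begin{equation}\label{eq:tangent}
  F(p,v)\in T_pK,\qquad \forall\,p\in K,\ \forall\,v\in U.
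\end{equation}
\end{lemma}

The reason is that $\dim T_pK$ cannot increase along a trajectory in $K$. It is
therefore the same at $p$ and at a point $q$ slightly upstream of $p$, since
each of them is reachable from the other. Tangency is evident at $q$, and the
equality of dimensions carries it to $p$.

The second step is a version of a classical invariance theorem of Bony
\cite{Bon69} (see also \cite{Red72}), which we prove in full. It does not
involve local controllability.

\begin{lemma}\label{lem:invariant}
Let $K\subset M$ be a closed set satisfying \eqref{eq:tangent}. Then
$\A_p\subset K$ for every $p\in K$.
\end{lemma}

For a locally controllable system, the two lemmas show that the complement of
an attainable set is open as well as closed, which gives the theorem.
Section~\ref{s:examples} illustrates condition \eqref{eq:tangent}. The proofs,
which do not depend on that section, are in Section~\ref{s:proofs}.

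\medskip

We recall the history of the theorem, following the account in \cite{BCFS23}.
Kupka and Sallet \cite{KS83} dealt with compact manifolds. Grasse proved the
theorem without compactness for piecewise constant controls \cite{Gra85}, and
the case of bounded measurable controls reduces to that one by his later paper
\cite{Gra95}.

The closest work to ours is that of Boscain, Cannarsa, Franceschi, and
Sigalotti \cite{BCFS23}, who treat both classes at once. They first show that
attainable sets are dense. Then, in the manner of Krener \cite{Kre74}, they
recursively build submanifolds of dimensions $1,\dots,n$ whose points can be
steered to a suitably chosen state. Each submanifold is obtained by pulling
back the previous one, finding a transverse admissible vector field, and
flowing along it. The last one meets every attainable set by density, and this
makes reachability symmetric. The present proof needs neither the density
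statement nor the recursion, and it constructs no submanifold.

We keep from \cite{BCFS23} the idea of pulling back along a control that joins
a state to a nearby one, and we apply it only to curves. Comparing dimensions
at mutually reachable points, in order to turn an inclusion of subspaces into
an equality, is a device that appears in Jouan \cite[proof of Lemma~1]{Jou10},
for a different family of subspaces and for systems already known to be
controllable. The nearest-point argument for Lemma~\ref{lem:invariant} is
Bony's. Our contribution is Lemma~\ref{lem:tangent} and the resulting route to
Theorem~\ref{thm:main}.

\section{On the tangency condition}\label{s:examples}

\begin{example}[Local controllability is needed at every point]
On $M=\R$, take
\[
  \dot x=u_0+u_1x,\qquad u_0\in[0,1],\ u_1\in[-1,1].
\]
Every $x\neq0$ is interior to $\A_x$, whereas $\A_0=[0,+\infty)$. The
complement of $\A_1$ is $K=(-\infty,0]$. Here $T_qK=\R$ for $q<0$ and
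$T_0K=\{0\}$, so \eqref{eq:tangent} fails at the origin. The dimension can drop
there because the origin cannot be steered to the points upstream of it.

The example also shows why the curves defining $T_pK$ are two-sided. One-sided
curves would give $T_0K=\R$, and Lemma~\ref{lem:invariant} would be false.
\end{example}

\begin{example}[Tangency at one point does not prevent exit]
On $M=\R^2$, take $\dot x=(1,0)$ and $K=\{x_2\ge x_1^2\}$. The velocity $(1,0)$
belongs to $T_0K$, yet the trajectory from the origin leaves $K$ at once. This
is why the proof of Lemma~\ref{lem:invariant} uses \eqref{eq:tangent} at the
points of $K$ nearest to the trajectory, and not only at the exit point.
\end{example}

\section{Proofs}\label{s:proofs}

\subsection{Preliminaries}
We use three standard properties of \eqref{eq:C}, valid for both classes of
controls (see, e.g., \cite[Chapters~2 and~3]{BP07} or
\cite[Chapter~2 and Appendix~C]{Son98}). The proof applies to any other class
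of controls for which they hold.
\begin{itemize}
\item[(P1)] Constant controls are admissible, and admissible controls can be
concatenated. In particular, $x\in\A_y$ implies $\A_x\subset\A_y$.
\item[(P2)] If $\phi(T,x,u)$ exists, then $\phi(T,\cdot,u)$ is a $C^1$
diffeomorphism from an open neighborhood of $x$ onto an open neighborhood of
$\phi(T,x,u)$.
\item[(P3)] Given $u\in\U$ and a compact ball in a chart, there is an
integrable function $L$ such that, for almost every $t$, the map
$F(\cdot,u(t))$ is $L(t)$-Lipschitz on the ball.
\end{itemize}
The local flow of a vector field $f$ is denoted by $e^{tf}$. No completeness
assumption is made.

\subsection{Tangency to backward invariant sets}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Suppose that $\varphi=\phi(T,\cdot,u)$ sends a point $x\in K$ to a point
$z\in K$, and let $\varphi^{-1}$ be the local inverse given by (P2). If $c$ is
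a $C^1$ curve in $K$ with $c(0)=z$, then $\varphi^{-1}\circ c$ is a $C^1$ curve
through $x$, defined near $0$. It lies in $K$ by backward invariance, since $u$
steers each of its points to a point of $c$. Differentiating at $0$ and taking
spans, we get
\begin{equation}\label{eq:pullback}
  T_zK\subset D\varphi(x)\,(T_xK),
  \qquad\text{hence}\qquad \dim T_zK\le\dim T_xK .
\end{equation}

Now fix $p\in K$ and $v\in U$, and put $f=F(\cdot,v)$. Since $\A_p$ is a
neighborhood of $p$, there is $\eps>0$ such that $q=e^{-\eps f}(p)$ belongs to
$\A_p$. For $|t|$ small, the constant control $v$ steers $e^{tf}(q)$ to $p$ in
time $\eps-t>0$, so that $e^{tf}(q)\in K$. Thus $q\in K$ and $f(q)\in T_qK$.

We apply \eqref{eq:pullback} first to the constant control $v$, which leads
from $q$ to $p$, and then to a control leading from $p$ to $q$. This gives
\[
  T_pK\subset De^{\eps f}(q)\,(T_qK)
  \qquad\text{and}\qquad \dim T_qK\le\dim T_pK .
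\]
The inequality forces the inclusion to be an equality. Since a vector field is
preserved by its own flow, we conclude that
$f(p)=De^{\eps f}(q)\,f(q)\in T_pK$.
\end{proof}

\subsection{Forward invariance of closed sets}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
Suppose that a trajectory $\gamma:[0,T]\to M$, with control $u$, starts in $K$
and ends outside $K$. As $K$ is closed, there is a last time at which $\gamma$
is in $K$. Taking it as the origin of time, we have $\gamma(0)\in K$ and
$\gamma(t)\notin K$ for $t\in(0,T]$.

Identify an open neighborhood of $\gamma(0)$ with $\R^n$ by a chart in which
$\gamma(0)=0$, and decrease $T>0$ so that $\gamma$ stays in the unit ball. Let
$L$ be given by (P3) for the closed ball of radius $2$. The set $K'=K\cap\R^n$
is closed in $\R^n$ and contains $0$. The function
\[
  \rho(t)=\dist(\gamma(t),K')^2
\]
is absolutely continuous, vanishes at $0$, and is positive on $(0,T]$.

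For almost every $t\in(0,T)$, the function $\rho$ is differentiable at $t$, and
both $\dot\gamma(t)=F(\gamma(t),u(t))$ and the bound in (P3) hold. Fix such a
$t$, and let $p$ be a point of $K'$ nearest to $\gamma(t)$. Note that
$|p|\le2|\gamma(t)|\le2$. If $c$ is a $C^1$ curve in $K$ with $c(0)=p$, then
$s\mapsto|\gamma(t)-c(s)|^2$ has a local minimum at $s=0$. Hence $\gamma(t)-p$
is orthogonal to $T_pK$ and, by \eqref{eq:tangent}, to $F(p,u(t))$.

The function $s\mapsto|\gamma(s)-p|^2-\rho(s)$ is nonnegative and vanishes at
$s=t$, so its derivative vanishes there. Therefore
\begin{align*}
  \dot\rho(t)&=2\,\langle\gamma(t)-p,\ F(\gamma(t),u(t))\rangle\\
  &=2\,\langle\gamma(t)-p,\ F(\gamma(t),u(t))-F(p,u(t))\rangle
  \le 2L(t)\,\rho(t).
\end{align*}
Since $\rho(0)=0$, Gronwall's inequality gives $\rho\equiv0$, a contradiction.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
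Fix $y\in M$ and let $K=M\setminus\A_y$. By (P1), $\A_x\subset\A_y$ for every
$x\in\A_y$. This says that $K$ is backward invariant. It also shows that $K$ is
closed, because $\A_x$ is a neighborhood of $x$. By Lemmas~\ref{lem:tangent}
and~\ref{lem:invariant}, $K$ contains the neighborhood $\A_p$ of each of its
points $p$, so $K$ is open too. Since $M$ is connected and $y\notin K$, the set
$K$ is empty, that is, $\A_y=M$.
\end{proof}

\end{document}
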